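# A generating characterization of the largest chain graphs and a formula for their number

Claude

*Autonomous unpublished manuscript*

**Abstract**

Volf and Studený characterized the largest chain graphs, which represent the classes of Markov equivalent LWF chain graphs, by a condition on their arrows. They left open a general formula for the number of these graphs. We strengthen their test to a generating rule: the largest chain graphs are exactly the graphs built by attaching prime pieces to arbitrary sets of vertices already present. We also prove an identity which cancels the multiple ways of building the same graph. The result is a pair of explicit recurrences for the number of chain graph models over $n$ labelled vertices. Their evaluation is not polynomial, but takes time $2^{2n^2/9+O(n\log n)}$, while the number of models is at least $2^{\binom n2}$. They reproduce the known values for $n\le 6$ and give $757557039$ for $n=7$. The rule also constructs the largest graph equivalent to a given chain graph in the time of one matrix multiplication. That task is shown to be at least as hard as detecting a triangle.

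*Keywords:* Chain graphs; Markov equivalence; Largest chain graph; Complete separators; Enumeration

## 1. Introduction

Chain graphs, due to Lauritzen and Wermuth [6], describe conditional independence by means of both lines and arrows. We use their classical (LWF) interpretation throughout. Frydenberg [2] determined when two chain graphs are Markov equivalent, and found in each equivalence class a member with the fewest arrows, the *largest chain graph*. Studený [15] gave a procedure for finding it. Volf and Studený [18] proved that a chain graph is largest iff all its arrows are *protected*. They counted the largest chain graphs over at most six vertices by computer and posed the problem of a general formula.

The closest later work is that of Roverato [10] and of Studený, Roverato and Štěpánová [16]. There, a chain graph is shown to be largest iff no two of its components admit a *feasible merging*. Like protection, this is a test applied to a given graph. Whether a new component passes it depends on the edges already present, which obstructs counting. Steinsky [13] counted chain graphs, but not their equivalence classes. The number of classes has been estimated by Markov chain Monte Carlo methods in Refs. [8,12]; for acyclic directed graphs see Refs. [11,14]. We know of no earlier exact formula for the number of chain graph models.

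This paper gives a characterization in which the choices are free. Any *prime piece* can be attached to any largest chain graph, along any vertex set of the right size, and the result is again largest. Every largest chain graph arises in this way. The same graph usually arises many times, so we assign integer weights to pieces under which the repetitions cancel exactly. This weighted characterization is the main result (Theorem 3.5). It implies the protection of all arrows in a sharper form, and it answers the question of Ref. [18].

Several ingredients come from earlier work. Our rule for attaching a piece, and Lemma 3.1, are forms of feasible merging and splitting [10,16]. Prime graphs come from the decomposition by complete separators of Tarjan [17] and Leimer [7]. Inclusion and exclusion over terminal parts of a graph is the method by which Robinson [9] counted acyclic directed graphs.

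Section 2 fixes the terminology and proves a cancellation lemma for undirected graphs. Section 3 contains the characterization and the algorithm. The formula is derived in Section 4, and Section 5 states what remains open.

## 2. Basic concepts

### 2.1. Chain graphs

A *hybrid graph* over a finite set $V$ has, between any two distinct vertices, at most one edge. The edge is a *line* $u - v$ or an *arrow* $u\to v$ with *tail* $u$. We allow $V=\emptyset$. The *underlying graph* has all arrows replaced by lines, and the words *adjacent*, *connected* and *complete* refer to it. The empty set is complete. The subgraph of $G$ induced by $A$ is denoted by $G_A$.

We write $N(D)$ for the set of vertices outside $D$ that are adjacent to a vertex of $D$, and $N[D]=D\cup N(D)$. Two sets $D,D'$ are *separated* if they are disjoint and no edge joins them.

A *chain graph* is a hybrid graph whose vertices can be given *ranks* so that lines join vertices of equal rank and arrows lead to a higher rank. Its *components* are the maximal sets connected by lines. The *parents* of a component $C$ are the tails of the arrows into $C$, and they form the set $\mathrm{pa}(C)$. The *closure graph* of $C$ is the underlying graph on $C\cup\mathrm{pa}(C)$ with $\mathrm{pa}(C)$ made complete.

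A *complex* is a chordless path $u_1\to u_2-\cdots-u_{s-1}\leftarrow u_s$ with $s\ge3$. Its two arrows are *complex arrows*. We write $G\sim H$, and call the graphs *equivalent*, if they have the same underlying graph and the same complexes. Equivalence is inherited by induced subgraphs.

**Theorem 2.1** (Frydenberg [2]). *Two chain graphs are Markov equivalent iff they are equivalent. Every equivalence class contains a unique graph $L$ such that each arrow of $L$ is an arrow of every member of the class.*

Such a graph $L$ is called *largest*.

A vertex $u$ is an *ancestor* of $v$ if $v$ can be reached from $u$ by following lines and forward arrows, possibly none. As in Ref. [18], an arrow $u\to v$ *covers* $x\to y$ if $u$ is an ancestor of $x$ and $y$ is an ancestor of $v$. An arrow is *protected* if it covers a complex arrow.

### 2.2. Pieces

A *piece* $Q$ is an undirected graph whose vertex set is divided into a non-empty connected *body* $D$ and a complete *boundary* $P$, with $N(D)=P$. The boundary may be empty.

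Let $H$ be a chain graph whose vertex set contains $P$ and avoids $D$. Form $H+Q$ by adding to $H$ the set $D$, the lines of $Q$ inside $D$, and an arrow $c\to d$ for every edge of $Q$ with $c\in P$ and $d\in D$. The edges of $Q$ inside $P$ are not added, and $P$ need not be complete in $H$. Clearly $H+Q$ is a chain graph and $D$ is one of its components.

**Lemma 2.2.** *If $H\sim H'$, then $H+Q\sim H'+Q$.*

**Proof.** The underlying graphs agree, and so do the complexes avoiding $D$. The first and last vertices of a complex are tails of arrows, so they lie outside $D$. Hence a complex meeting $D$ has all its inner vertices in the component $D$. Its edges are therefore the same in both graphs. □

### 2.3. Prime graphs

A non-empty undirected graph is *prime* if it is connected and remains connected after the deletion of any complete proper subset of its vertices. Complete graphs and chordless cycles are examples. The *weight* of a prime piece $Q$ with body $D$ and boundary $P$ is

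$$
w(Q)=-\sum_{\substack{P\subseteq K\subsetneq D\cup P\\ K\text{ complete in }Q}}(-1)^{|K\setminus P|}.
$$

If $Q$ is complete, then $w(Q)=(-1)^{|D|}$.

Let $\Gamma$ be an undirected graph and $R$ a complete proper subset of its vertices. A *leaf* of $(\Gamma,R)$ is a non-empty connected set $D$, disjoint from $R$, such that $N(D)$ is complete and $\Gamma_{N[D]}$ is prime. Then $\Gamma_{N[D]}$ is a prime piece with body $D$, and we write $w(D)$ for its weight.

**Lemma 2.3.** *The pair $(\Gamma,R)$ has a leaf, and*

$$
\sum_{\mathcal D}\ \prod_{D\in\mathcal D}w(D)=0,
$$

*where $\mathcal D$ runs over all families of pairwise separated leaves, including the empty family.*

**Proof.** Consider the non-empty connected sets $D$ which avoid $R$ and have $N(D)$ complete. Every connected component of $\Gamma$ minus $R$ is such a set. Choose an inclusion-minimal one, $D_0$, and put $B=N[D_0]$.

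Suppose that deleting a complete set $K$ disconnects $\Gamma_B$. Since $N(D_0)\setminus K$ is complete, some connected component $D'$ of $\Gamma_{B\setminus K}$ avoids $N(D_0)$. Then $D'\subseteq D_0$ and $N(D')\subseteq K$, so $D'=D_0$ by minimality. This gives $B\setminus K=D_0$, which is connected, a contradiction. Thus $D_0$ is a leaf.

Next let $D,D'$ be leaves which are not separated, so that $N[D']$ meets $D$. If $N[D']$ also had a vertex outside $N[D]$, deleting the complete set $N(D)\cap N[D']$ would disconnect the prime graph $\Gamma_{N[D']}$. Hence $N[D']\subseteq N[D]$, and by symmetry the two sets are equal. Conversely, two leaves with $N[D]=N[D']$ are not separated.

Let $\mathcal C$ be the set of leaves with $N[D]=B$. We have shown that a family $\mathcal D$ contains at most one member of $\mathcal C$, and that members of $\mathcal C$ are separated from all other leaves. The sum in the lemma therefore has the factor $1+\sum_{D\in\mathcal C}w(D)$. We show that this factor vanishes.

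Let $S$ consist of the vertices of $B$ which belong to $R$ or have a neighbour outside $B$. Let $\mathcal K$ be the family of complete sets $K$ with $S\subseteq K\subsetneq B$. If $D\in\mathcal C$, then $B\setminus D=N(D)\in\mathcal K$. In particular $\mathcal K$ is non-empty, and so $S\in\mathcal K$.

Conversely, let $K\in\mathcal K$ and $D=B\setminus K$. Then $D$ is connected because $\Gamma_B$ is prime. It avoids $R$, and $N(D)\subseteq K$. In fact $N(D)=K$, since otherwise deleting the complete set $N(D)$ would cut $D$ off from $K\setminus N(D)$ in $\Gamma_B$. Thus $D\in\mathcal C$. Consequently,

$$
\sum_{D\in\mathcal C}w(D)=-\sum_{K'\in\mathcal K}\ \sum_{S\subseteq K\subseteq K'}(-1)^{|K'\setminus K|}=-1,
$$

because the inner sum is zero unless $K'=S$. □

**Example.** Let $\Gamma$ be the chordless cycle of length four and $R=\emptyset$. The leaves are the four complements of edges, of weight $-1$, the four complements of vertices, of weight $1$, and the whole vertex set, of weight $-1$. No two are separated, and the sum in the lemma is $1-4+4-1=0$.

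## 3. Characterization of the largest chain graphs

### 3.1. Removing and attaching pieces

Let $G$ be a chain graph over $V$. A non-empty set $D$ is *terminal* if $G_D$ is a connected undirected graph and no arrow has its tail in $D$. A terminal set lies within one component. The edges joining a vertex of $N(D)$ to $D$ are all lines if the vertex is in that component, and all arrows into $D$ otherwise.

For terminal $D$, let $Q_G(D)$ be the underlying graph on $N[D]$ with $N(D)$ made complete. It is a piece with body $D$. Put

$$G^D=G_{V\setminus D}+Q_G(D).$$

Thus $G^D$ is obtained by directing all lines between $N(D)$ and $D$ towards $D$.

**Definition 3.1.** A terminal set $D$ is *removable* if every vertex of $N(D)$ joined to $D$ by a line is adjacent to all other vertices of $N(D)$. A removable set $D$ is an *end* of $G$ if $Q_G(D)$ is prime.

**Lemma 3.1.** *A terminal set $D$ is removable iff $G^D\sim G$.*

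**Proof.** Let $D$ be removable. Consider a chordless path containing a line $b-d$ of $G$ with $b\notin D$ and $d\in D$, and follow it from $b$ through $d$. If it left $D$ again, the first vertex reached outside $D$ would be adjacent to $b$, giving a chord. So the path finishes in $D$. No vertex of $D$ is the tail of an arrow in either graph, so the path is a complex in neither. All other chordless paths have the same edges in both graphs. Hence $G^D\sim G$.

If $D$ is not removable, there are distinct non-adjacent $b,c\in N(D)$ such that $b$ is joined to $D$ by lines. A shortest path from $b$ to $c$ with inner vertices in $D$ is a complex in $G^D$. In $G$ it begins with a line, so it is not a complex. □

**Definition 3.2.** Let $P$ be a set of vertices of a chain graph $H$. A *top* of $P$ is a non-empty set $K=P\cap U$, where $U$ is a component of $H$, such that

$$c\to b\quad\text{or}\quad c-b\qquad\text{for all } b\in K,\ c\in P\setminus\{b\}.$$

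There is at most one top, since two would require arrows in both directions between the same vertices. For a piece $Q$ with boundary $P$, the graph $H\oplus Q$ is obtained from $H+Q$ by turning the arrows from the top of $P$ to the body of $Q$ into lines. If $P$ has no top, then $H\oplus Q=H+Q$. We say that $Q$ has been *attached* to $H$.

**Example.** Let $H$ be $a\to c\leftarrow b$, and attach a single vertex $d$. The boundary $\{a,b\}$ has no top, and the new edges are $a\to d\leftarrow b$. The boundary $\{a,c\}$ has the top $\{c\}$, and the new edges are $a\to d$ and $c-d$.

**Lemma 3.2.** *The graph $H\oplus Q$ is a chain graph in which the body $D$ of $Q$ is removable. Moreover, $H\oplus Q\sim H+Q$.*

**Proof.** This is clear if there is no top. Otherwise let $K=P\cap U$ be the top, and give the vertices of $D$ the rank of $U$. Every vertex of $P\setminus K$ sends arrows to $K$, so it has a lower rank. Thus $H\oplus Q$ is a chain graph. The set $D$ is removable by the definition of a top, and Lemma 3.1 gives the equivalence. □

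**Lemma 3.3.** *Let $D$ be removable in a largest chain graph $L$ over $V$. Then $L_{V\setminus D}$ is largest, and $L=L_{V\setminus D}\oplus Q_L(D)$.*

**Proof.** Put $H=L_{V\setminus D}$, $Q=Q_L(D)$ and $P=N(D)$. Let $H'$ be the largest graph equivalent to $H$. By Lemmas 2.2 and 3.1,

$$H'+Q\sim H+Q\sim L.$$

Every arrow of $L$ is therefore an arrow of $H'+Q$, so every arrow of $H$ is an arrow of $H'$. The converse holds because $H'$ is largest. Thus $H=H'$.

Let $K$ be the set of vertices of $P$ joined to $D$ by lines in $L$. Suppose first that $K\ne\emptyset$. Then $K$ is the intersection of $P$ with the component of $L$ containing $D$, and $K$ is complete by removability. So $K$ lies in a component $U$ of $H$, and $K=P\cap U$. A vertex $c\in P\setminus K$ sends an arrow into $D$, so its rank is lower than that of $K$. It is adjacent to every $b\in K$, whence $c\to b$. Thus $K$ is the top of $P$, and $L=H\oplus Q$.

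If $K=\emptyset$, then $L=H+Q$. By Lemma 3.2, every arrow of $L$ is an arrow of $H\oplus Q$, so again $L=H\oplus Q$. □

**Lemma 3.4.** *If $H$ is largest, then $H\oplus Q$ is largest for every piece $Q$ that can be added to $H$.*

**Proof.** Let $D$ be the body of $Q$, and let $L$, over $V$, be the largest graph equivalent to $H+Q$. Every arrow of $L$ is an arrow of $H+Q$. Hence $D$ is terminal in $L$, and $Q_L(D)=Q$. Since $L_{V\setminus D}\sim H$, Lemma 2.2 gives $L^D\sim H+Q\sim L$. So $D$ is removable in $L$ by Lemma 3.1. By Lemma 3.3 the graph $L_{V\setminus D}$ is largest, hence equal to $H$, and $L=H\oplus Q$. □

### 3.2. Main results

**Theorem 3.5.** *Let $V$ be a non-empty finite set.*

(a) *A hybrid graph over $V$ is a largest chain graph iff it can be obtained from the graph without vertices by successively attaching prime pieces.*

(b) *Let $A\subseteq V$, and let $D_1,\dots,D_j$ be a partition of $V\setminus A$ into non-empty sets. Consider the tuples $(H,Q_1,\dots,Q_j)$ in which $H$ is any largest chain graph over $A$, and $Q_l$ is any prime piece with body $D_l$ and boundary contained in $A$. The map*

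$$(H,Q_1,\dots,Q_j)\longmapsto L=H\oplus Q_1\oplus\cdots\oplus Q_j$$

*is a bijection onto the largest chain graphs over $V$ in which $D_1,\dots,D_j$ are pairwise separated ends. Its inverse is given by $H=L_A$ and $Q_l=Q_L(D_l)$.*

(c) *Every largest chain graph $L$ over $V$ has an end, and*

$$\sum_{\mathcal D}\ \prod_{D\in\mathcal D}w\big(Q_L(D)\big)=0,$$

*where $\mathcal D$ runs over all families of pairwise separated ends of $L$, including the empty family.*

**Proof.** We start with (b). The image of a tuple is largest by Lemma 3.4. When $Q_l$ is attached, $D_l$ becomes an end by Lemma 3.2. Later attachments add no edge at $D_l$ and change no existing edge. So in $L$ the sets $D_l$ are pairwise separated ends, $Q_L(D_l)=Q_l$ and $L_A=H$. This also proves injectivity.

Conversely, let $D_1,\dots,D_j$ be pairwise separated ends of a largest graph $L$. Their boundaries lie in $A$. By Lemma 3.3, $L_{V\setminus D_j}$ is largest and $L=L_{V\setminus D_j}\oplus Q_L(D_j)$. The other sets remain ends of $L_{V\setminus D_j}$, with the same pieces. Surjectivity follows by induction on $j$.

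For (c), take a component $C$ of the highest rank. It is terminal. Let $\Gamma$ be its closure graph and $R=\mathrm{pa}(C)$. Every non-empty connected set $D\subseteq C$ is terminal, and it has the same set $N(D)$ in $L$ and in $\Gamma$. The vertices of $N(D)$ joined to $D$ by lines are those in $C$, and the others lie in the complete set $R$ of $\Gamma$. Hence $D$ is removable iff $N(D)$ is complete in $\Gamma$. In that case $Q_L(D)=\Gamma_{N[D]}$. So the ends of $L$ inside $C$ are exactly the leaves of $(\Gamma,R)$, with the same weights.

Any other end is separated from $C$, since an edge joining it to $C$ would be an arrow with its tail in that end. The sum in (c) therefore has the sum of Lemma 2.3 as a factor. That lemma gives both assertions of (c).

In (a), sufficiency follows from Lemma 3.4. Necessity follows by induction on $|V|$: a largest graph has an end by (c), and Lemma 3.3 applies to it. □

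Volf and Studený [18, Theorem 3.7] showed that every arrow of a largest chain graph is protected. The generating rule gives this statement together with the location of the protecting complex.

**Consequence 3.6.** *In a largest chain graph, every arrow into a component $C$ covers a complex arrow into the same component $C$.*

**Proof.** We use induction along Theorem 3.5(a). Let $L=H\oplus Q$, where $Q$ has body $D$ and boundary $P$. The property persists for the arrows of $H$, because $H$ is an induced subgraph of $L$. Consider a new arrow $c\to d$ with $d\in D$.

If $P$ has a top, take a vertex $b$ of it. The arrow $c\to b$ covers a complex arrow into the component of $b$. Since $b$ and $d$ lie in the same component of $L$, so does $c\to d$.

Suppose that $P$ has no top. Among the components of $H$ which meet $P$ and have $c$ as an ancestor, choose $U$ of the highest rank. As $P\cap U$ is not a top, there are $b\in P\cap U$ and $c'\in P\setminus\{b\}$ with neither $c'\to b$ nor $c'-b$. The choice of $U$ excludes $b\to c'$, so $b$ and $c'$ are not adjacent. A shortest path from $b$ to $c'$ through $D$ is a complex, and $c\to d$ covers its first arrow. □

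The attachment rule also leads to an algorithm which never searches for complexes. Let $\omega\ge2$ be any number such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. The matrix test and the reduction below follow ideas used for simplicial vertices [4,5].

**Theorem 3.7.** *For a chain graph with $n$ vertices and $e$ edges, the equivalent largest chain graph can be constructed in time $O(\min\{n^\omega,\ n+e^{3/2}\})$. Conversely, an algorithm constructing it in time $O(n^\alpha)$, with $\alpha\ge2$, yields an algorithm deciding in time $O(n^\alpha)$ whether an undirected graph on $n$ vertices contains a triangle.*

**Proof.** List the components $C_1,\dots,C_t$ of the given graph $G$ so that all arrows lead forward. Let $Q_i$ be the closure graph of $C_i$, regarded as a piece with boundary $P_i=\mathrm{pa}(C_i)$. Start from the graph $L_0$ without vertices, and put $L_i=L_{i-1}\oplus Q_i$. By Lemmas 2.2, 3.2 and 3.4, $L_t$ is largest and equivalent to $G$.

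Number each component of $L_i$ by the least index of a set $C_l$ contained in it. An attachment either creates a component or enlarges one without changing its number. The numbers are thus ranks, as in the proof of Lemma 3.2. Step $i$ can now be carried out as follows.

1. If $P_i\neq\emptyset$, let $K$ consist of its vertices with the highest number. This is the only candidate for the top.
2. If every vertex of $K$ is adjacent to all other vertices of $P_i$, turn the arrows from $K$ to $C_i$ into lines and give $C_i$ the number of $K$.
3. Otherwise, or if $P_i=\emptyset$, give $C_i$ the number $i$.

The total time is $O(n+e)$ once we know, for each $i$ and each $b\in P_i$, the number of neighbours of $b$ in $P_i$. These numbers depend only on $G$. They are entries of the product of the adjacency matrix and the incidence matrix of the sets $P_i$, which gives the first bound.

For the second bound, note that $\sum_i|P_i|\le e$. For each of the at most $\sqrt e$ sets with $|P_i|>\sqrt e$, scan all edges. For the other sets, test all pairs of their elements. There are at most $e^{3/2}$ such tests, and they can be answered in time $O(n+e^{3/2})$ by grouping them according to their first vertex.

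For the converse, let $F$ be an undirected graph. Take its complement, drawn with lines. For every vertex $x$ add a new vertex $x'$, with arrows $y\to x'$ from all neighbours $y$ of $x$ in $F$. This chain graph has $2n$ vertices and is built in time $O(n^2)$. It contains a complex iff some $x'$ has two non-adjacent parents, that is, iff $F$ contains a triangle. Finally, a chain graph has no complex iff its largest equivalent graph is undirected. □

The first bound of the theorem thus matches the Itai–Rodeh bound $O(n^\omega)$ for triangle detection [3]. Markov equivalence of two chain graphs can be tested within the same time, by comparing their largest graphs.

## 4. The number of the largest chain graphs

### 4.1. Preliminaries

Write $[n]=\{1,\dots,n\}$. Let $\ell_n$ be the number of largest chain graphs over $[n]$, with $\ell_0=1$. By Theorem 2.1, it is also the number of Markov equivalence classes of chain graphs, that is, of chain graph models.

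For $k\ge1$ and $i\ge0$, let $w_{k,i}$ be the total weight of all prime pieces with a fixed body of size $k$ and a fixed boundary of size $i$. We shall not need to list these pieces. For $k\ge0$ and $0\le r\le m$, put

$$
S(m,r,k)=\sum_{\{D_1,\dots,D_j\}}\ \sum_{P_1,\dots,P_j\subseteq[m]}2^{u}\prod_{l=1}^{j}w_{|D_l|,|P_l|}.
\tag{1}
$$

The first sum runs over all partitions of $[k]$ into non-empty blocks, and one set $P_l$ is chosen for each block. The exponent $u$ is the number of two-element subsets of $[m]$ contained in none of the sets $[r],P_1,\dots,P_j$. For $k=0$ there is a single term, with $j=0$.

The factor $2^u$ counts the undirected graphs over $[m]$ in which $[r],P_1,\dots,P_j$ are all complete. Let $c_i(\Gamma)$ be the number of complete $i$-element sets of a graph $\Gamma$. Changing the order of summation and using the exponential formula, we get

$$
S(m,r,k)=\sum_{\Gamma}k!\,[z^k]\exp\Big(\sum_{i=0}^m c_i(\Gamma)\sum_{h\ge1}w_{h,i}\frac{z^h}{h!}\Big),
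\tag{2}
$$

where $\Gamma$ runs over the undirected graphs over $[m]$ in which $[r]$ is complete, and $[z^k]$ denotes the coefficient of $z^k$. In particular,

$$
M(k,m):=S(m,m,k)=k!\,[z^k]\exp\Big(\sum_{i=0}^m\binom mi\sum_{h\ge1}w_{h,i}\frac{z^h}{h!}\Big).
\tag{3}
$$

### 4.2. The formula

**Theorem 4.1.** *For every $n\ge1$, the number of chain graph models over $n$ labelled vertices satisfies*

$$
\ell_n=-\sum_{k=1}^{n}\binom nk M(k,n-k)\,\ell_{n-k}.
\tag{4}
$$

*The integers $w_{k,i}$, and hence the coefficients $M(k,m)$, are uniquely determined by the equations*

$$
\sum_{m=r}^{n}\binom{n-r}{m-r}S(m,r,n-m)=0\qquad(0\le r<n).
\tag{5}
$$

**Proof.** Add the identities of Theorem 3.5(c) over all largest chain graphs $L$ over $[n]$. Group the pairs $(L,\mathcal D)$ according to the set $A$ of vertices not covered by $\mathcal D$, and put $m=|A|$. By Theorem 3.5(b), such a pair amounts to a largest graph over $A$, a partition of $[n]\setminus A$, and a prime piece for each block with an arbitrary boundary in $A$. The choice of the pieces is independent of the graph over $A$. By (1) with $r=m$, the total contribution of $A$ is therefore $\ell_m M(n-m,m)$. Summing over $A$ and using $M(0,n)=1$ gives (4).

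For (5), add the identities of Lemma 2.3, with $R=[r]$, over all undirected graphs $\Gamma$ over $[n]$ in which $[r]$ is complete. Group the pairs $(\Gamma,\mathcal D)$ in the same way. Now $A\supseteq[r]$, so there are $\binom{n-r}{m-r}$ choices of $A$ of size $m$. A pair amounts to a partition of $[n]\setminus A$, a prime piece for each block with its boundary in $A$, and a graph over $A$ in which $[r]$ and all these boundaries are complete. The contribution of $A$ is $S(m,r,n-m)$, which proves (5).

In equation (5), the number $w_{n-r,r}$ occurs exactly once, with coefficient $1$. It comes from $m=r$, a single block, and $P_1=[r]$. Any number $w_{k,i}$ in the term with index $m$ has $k\le n-m$ and $i\le m$. So every other such number has either $k+i<n$, or $k+i=n$ and $i>r$. The equations can thus be solved one at a time, for $n=1,2,\dots$ and, for each $n$, for $r=n-1,\dots,0$. □

Every undirected graph is largest, so $\ell_n\ge2^{\binom n2}$. Listing the models therefore takes at least $2^{n^2/2-O(n\log n)}$ steps, even if only one graph of each isomorphism type is listed. The formula reduces the leading exponent by more than half.

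**Consequence 4.2.** *The number $\ell_n$ can be computed in time $2^{2n^2/9+O(n\log n)}$.*

**Proof.** Solving (5) and (4) requires polynomially many evaluations of $S(m,r,k)$ with $m+k\le n$. The definition of the weight gives $|w_{h,i}|\le2^{h+hn}$ for $h+i\le n$, so all integers involved have polynomially many digits.

If $m\le2n/3$, use (2). There are at most $2^{2n^2/9}$ graphs, and each is handled in time $2^{O(n)}$. If $m>2n/3$, use (1). It has at most $n^n2^{mk}$ terms, and $mk\le m(n-m)\le2n^2/9$. □

Table 1 lists the values obtained from the recurrences. For $2\le n\le6$ they agree with the computer counts of Ref. [18]. For instance,

$$
\ell_5=5\cdot16\cdot200-10\cdot54\cdot11+10\cdot95\cdot2-5\cdot108+99=11519.
$$

The value for $n=7$ lies beyond those counts and has not been compared with an exhaustive listing.

**Table 1.** The coefficients $M(k,n-k)$ and the numbers of chain graph models

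| $n$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=6$ | $k=7$ | $\ell_n$ |
|---|---|---|---|---|---|---|---|---|
| 1 | −1 | | | | | | | 1 |
| 2 | −2 | 2 | | | | | | 2 |
| 3 | −4 | 6 | −5 | | | | | 11 |
| 4 | −8 | 18 | −19 | 12 | | | | 200 |
| 5 | −16 | 54 | −95 | 108 | −99 | | | 11519 |
| 6 | −32 | 162 | −667 | 492 | 1177 | −3410 | | 1853976 |
| 7 | −64 | 486 | −5639 | −15588 | 8649 | 145230 | −444193 | 757557039 |

The expensive part of the computation comes from large non-complete prime pieces. Call a largest chain graph *$b$-bounded* if every prime induced subgraph of each of its closure graphs is complete or has at most $b$ vertices. For $b\ge4$ this family contains the cycle of length four. It also contains every largest graph equivalent to an acyclic directed graph, since such graphs have chordal closure graphs [1, Proposition 4.2].

**Consequence 4.3.** *The numbers of $b$-bounded largest chain graphs satisfy (4), provided that in (3) each $w_{h,i}$ with $h+i>b$ is replaced by $(-1)^h$. For fixed $b$ they can be computed in time polynomial in $n$.*

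**Proof.** Let $H$ be largest, and let $Q$ be a prime piece with body $D$ and boundary $P$. We claim that $H\oplus Q$ is $b$-bounded iff $H$ is $b$-bounded and $Q$ is complete or has at most $b$ vertices.

If $P$ has no top, the closure graphs of $H\oplus Q$ are those of $H$ together with $Q$, and the claim is clear. If $P$ has a top in a component $U$, then $U$ is enlarged to $U\cup D$ and keeps its parents. The other closure graphs do not change. The closure graph of $U\cup D$ is the union of $Q$ and the old closure graph of $U$. These two graphs meet in $P$, which is complete in both. A prime induced subgraph of the union must lie in one of them, and the claim follows.

Now repeat the proof of (4), adding over the $b$-bounded graphs only. By the claim, the sole change is that pieces with more than $b$ vertices must be complete. For a given body of size $h$ and a given boundary there is one complete piece, of weight $(-1)^h$. For fixed $b$ the remaining $w_{h,i}$ form a finite table. Hence (3) and (4) need only polynomially many operations on integers of polynomial length. □

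## 5. Conclusions

The largest chain graphs can be generated by attaching prime pieces with no restriction on their boundaries, and Theorem 3.5 describes all ways in which the last pieces can have been attached. This sharpens the characterization by protected arrows and gives a construction of the largest graph in matrix multiplication time. It also yields a general formula for the number of chain graph models (Theorem 4.1), as asked for in Ref. [18].

Recurrence (4) takes polynomial time once its coefficients are known. For the coefficients we have proved only the bound of Consequence 4.2, and polynomial time when the non-complete prime pieces have bounded size. Whether $\ell_n$ itself can be computed in polynomial time remains open. By Theorem 4.1, it would suffice to compute the numbers $w_{k,i}$ efficiently, which is a problem about undirected graphs alone.
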